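\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\err}{\mathrm{err}}

\title{\bf On the Number of Sensors Needed for Approximate\\ Diagnosability of Generic Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when approximate diagnosability is a generic property of discrete-time nonlinear systems with unknown inputs and quantized outputs. The systems map a compact convex region of $\R^n$ into its interior, have $m\geq1$ unknown inputs, and have $p<n$ measured state variables. Either the initial state is known, or no fault can occur during an initial transient. We prove a dichotomy. If $(p-2m)\ell>2m$ and $(p-2m)(\Delta+1)>n$, then for a generic continuous vector field and every set of faulty states, fine enough quantizers allow all faults lasting $\ell$ steps to be detected with delay $\Delta$ and any prescribed accuracy. If either inequality fails, then every vector field in an open and dense set has a set of faulty states for which this is impossible, even with exact outputs. Thus, in the generic sense, $4m+1$ sensors are necessary and sufficient for arbitrary faults, $2m+1$ for sufficiently long faults, and the optimal delay is $\lfloor n/(p-2m)\rfloor$. For generic $C^1$ vector fields satisfying the two inequalities, a sliding-window diagnoser attains an accuracy proportional to the quantization step. Incremental stability is not assumed.
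\end{abstract}

\noindent\textbf{keywords:} approximate diagnosability, nonlinear systems, unknown inputs, quantized systems, genericity.

\section{Introduction}\label{sec1}

A fault can be handled in time only if the sensors of the plant carry enough information to reveal it. Diagnosability formalizes this requirement. The notion comes from discrete-event systems \cite{Sampath,DD17} and has been extended to hybrid automata with uncertain measurements \cite{Deng}. De Santis, Pola and Di Benedetto \cite{DPD} introduced \emph{approximate diagnosability} for discrete-time nonlinear systems with unknown inputs and quantized outputs. It requires that a visit to a faulty set $\F$ trigger an alarm within a delay $\Delta$, and that an alarm certify a recent visit to the $\rho$-neighborhood of $\F$. They proposed to test the property on a symbolic model, assuming incremental stability. Later work treats metric systems \cite{PDD18} and replaces symbolic models by barrier certificates \cite{Zhong}. These methods examine one system, one faulty set and one sensor resolution at a time. They do not say \emph{how many sensors make the property hold, or which delay and accuracy can then be expected}.

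For observability, questions of this kind are answered by genericity theorems. For systems without inputs, $2n+1$ samples of a generic scalar output determine the state \cite{Takens,Aeyels}. Versions with polynomial perturbations of the output and of the dynamics are given in \cite{SYC} and \cite{NV}. When the inputs are \emph{known}, observability is generic as soon as there are more outputs than inputs, both in continuous time \cite{GK} and in discrete time \cite{AV}. The delay embeddings for forced systems in \cite{Stark} also depend on the forcing sequence. When the inputs are \emph{unknown}, $m+1$ outputs suffice for a generic linear system, which then has no zeros \cite{DW,Hautus}. For a given nonlinear system in continuous time there is a structural theory, see \cite{Martinelli}. The closest genericity result that we know of is due to Busvelle and Gauthier \cite{BG}: a single unknown function in a differential equation is generically identifiable from three outputs, and not from fewer. The same factor two appears in the embedding theorems of mean dimension theory \cite{GT}.

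In this paper we settle the genericity question for the systems of \cite{DPD}, with $n$ states, $m\geq1$ unknown inputs and $p<n$ measured state variables. The state ranges over a compact convex region. We suppose that the initial state is known, or that no fault can occur in the first $\Delta$ steps. The answer involves the number $\ell$ of consecutive steps for which a fault must last in order to require an alarm. The notion of \cite{DPD} is the case $\ell=1$. The decisive condition is
\begin{equation}\label{cond}
(p-2m)\,\ell>2m\qquad\text{and}\qquad (p-2m)(\Delta+1)>n .
\end{equation}
\begin{itemize}
\item If \eqref{cond} holds, a generic continuous system is approximately diagnosable with delay $\Delta$ for all faulty sets at once, with any accuracy, when the quantizer is fine enough. For an open and dense set of $C^1$ systems the accuracy is $\rho=O(\eta)$, where $\eta$ is the quantization parameter.
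\item If \eqref{cond} fails, then among the continuous systems that map the region into its interior, an open and dense set is not approximately diagnosable for some faulty set and some $\rho>0$, whatever $\eta$ is. This set contains smooth incrementally stable systems.
\end{itemize}
For $\ell=1$ the threshold is $p=4m+1$, independently of $n$. Behind it is a delay embedding theorem with unknown inputs: for a generic $C^1$ system with $p\geq4m+1$, the state $x(t)$ is a Lipschitz function of the outputs on a finite window around $t$, uniformly over all inputs.

Condition \eqref{cond} has a simple origin. Two trajectories that leave a common state, differ for $\ell$ steps and then meet again depend on $n+2m(\ell+1)$ variables. Meeting again and having equal outputs imposes $n+p\ell$ equations. If they differ for $\Delta+1$ steps and need not meet, there are $n+2m(\Delta+1)$ variables and $p(\Delta+1)$ equations. Two obstacles separate this count from a proof. First, the inputs can make trajectories revisit states in arbitrary patterns, and the equations then become dependent. Second, quantized outputs call for a quantitative estimate, while the distance between two trajectories can change by any factor in one step. We handle both through \emph{chains}, which describe limits of pairs of trajectories with a separate scale at each time. Comparing pairs of trajectories is the twin plant idea of \cite{Jiang}. Treating secants together with tangents, and perturbing by polynomials, are standard in embedding theory \cite{SYC,NV}.

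Section \ref{sec2} fixes notation and records two standard lemmas. Section \ref{sec3} describes the systems and the diagnosability notions. Section \ref{sec4} proves the results, and Section \ref{sec5} concludes.

\section{Notation and preliminary results}\label{sec2}

For integers $a,b$ we write $[a;b]=[a,b]\cap\mathbb{Z}$. The infinity norm and the induced matrix norm are denoted by $\|\cdot\|$, the Euclidean norm by $|\cdot|$, and the standard basis vectors by $e_i$. For $\F\subseteq\R^n$, the set $\B_\rho(\F)$ is the union of the closed $\|\cdot\|$-balls of radius $\rho$ centered in $\F$. The partial Jacobians of $f(x,u)$ are $f_x$ and $f_u$. A set is \emph{residual} if it contains a countable intersection of open dense sets.

For $\eta>0$ and $y\in\R^p$, the \emph{quantization} $[y]_\eta$ is the point of $2\eta\mathbb{Z}^p$ such that $y-[y]_\eta\in[-\eta,\eta)^p$. In particular, $[y]_\eta=[y']_\eta$ implies $\|y-y'\|<2\eta$.

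The next two lemmas are variants of tools used in \cite{SYC}.

\begin{lemma}\label{sard}
Let $\Theta$ be a second countable $C^1$ manifold, $\Lambda$ a finite-dimensional real vector space, and $\Phi:\Theta\times\Lambda\to\R^c$ a $C^1$ map with $c>\dim\Theta$. For Lebesgue almost every $\lambda$, there is no $\theta$ such that $\Phi(\theta,\lambda)=0$ and $\partial_\lambda\Phi(\theta,\lambda)$ is onto.
\end{lemma}

\begin{proof}
By the implicit function theorem, the pairs $(\theta,\lambda)$ with these two properties form a $C^1$ manifold of dimension $\dim\Theta+\dim\Lambda-c<\dim\Lambda$. Its projection to $\Lambda$ has measure zero.
\end{proof}

\begin{lemma}\label{interp}
The values and gradients of a polynomial of degree at most $2k-1$ can be prescribed arbitrarily at $k$ distinct points $a_1,\dots,a_k\in\R^n$.
\end{lemma}

\begin{proof}
The polynomial $P_i(x)=\prod_{j\neq i}|x-a_j|^2$ is nonzero at $a_i$ and vanishes with its gradient at the other points. Take $\sum_iP_i\pi_i$ with suitable affine functions $\pi_i$.
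\end{proof}

\section{Nonlinear systems and approximate diagnosability}\label{sec3}

Following \cite{DPD}, we study systems
\begin{equation}\label{plant}
\Sigma:\quad x(t+1)=f(x(t),u(t)),\qquad y(t)=Cx(t),\qquad C=\begin{bmatrix}I_p&0\end{bmatrix},
\end{equation}
with $x(t)\in X\subset\R^n$, $u(t)\in U\subset\R^m$, and a set of initial states $X_0\subseteq X$. The input is unknown, and only $[y(t)]_\eta$ is measured. The following assumption is in force throughout.

\begin{assumption}
We have $m\geq1$ and $1\leq p<n$. The sets $X$ and $U$ are compact and convex and contain the origin in their interiors. The vector field $f:X\times U\to\R^n$ is continuous.
\end{assumption}

A \emph{trajectory} is a function $x:[0;t_f]\to X$ that satisfies \eqref{plant} for some inputs in $U$. It is a trajectory \emph{from $X_0$} if $x(0)\in X_0$. We denote by $\Sys$ the set of continuous vector fields with $f(X\times U)\subset\operatorname{int}X$, equipped with the uniform norm. It is open in a Banach space, so its residual subsets are dense. A \emph{$C^1$ vector field} is the restriction to $X\times U$ of a $C^1$ map on $\R^n\times\R^m$. The $C^1$ topology is that of uniform convergence of $f$ and $Df$ on $X\times U$.

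\begin{definition}\label{diag}
Let $\rho\geq0$, let $\ell\geq1$ and $\Delta\geq0$ be integers, and let $\F\subseteq\R^n$ be disjoint from $X_0$. System $\Sigma$ is \emph{$(\rho,\F)$-diagnosable with duration $\ell$ and delay $\Delta$} if there is a function $\D$ from finite quantized output sequences to $\{0,1\}$ with the following properties. For every trajectory $x:[0;t_f]\to X$ from $X_0$, let $\D_t$ be the value of $\D$ on $[y(0)]_\eta,\dots,[y(t)]_\eta$. Then $\D_0=0$, and:
\begin{itemize}
\item[(D1)] if $x(s)\in\F$ for all $s\in[t;t+\ell-1]$ and $t+\Delta\leq t_f$, then $\D_{t+\Delta}=1$;
\item[(D2)] if $t'$ is the first time with $\D_{t'}=1$, then $x(s)\in\B_\rho(\F)$ for some $s\in[\max\{t'-\Delta,0\};t']$.
\end{itemize}
\end{definition}

\begin{remark}
Suppose that $X$ contains all reachable states, as it does for $f\in\Sys$. Then $\Sigma$ is $(\rho,\F)$-diagnosable in the sense of \cite[Definition 2]{DPD} if and only if Definition \ref{diag} holds with $\ell=1$ and some $\Delta$. Indeed, \cite{DPD} imposes (D1) only at the first visit to $\F$, but a diagnoser can always keep its alarm on once it has been raised. The stability assumptions of \cite{DPD} make the reachable set bounded, so a suitable $X$ exists there. We use neither those assumptions nor the normalization $f(0,0)=0$.
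\end{remark}

We are interested in systems that are diagnosable for all faulty sets. When the initial state is unknown, the diagnoser is allowed a transient in which to collect information.

\begin{definition}\label{univ}
A pair of disjoint sets $(X_0,\F)$ is \emph{$\Delta$-admissible} if $X_0$ is a single point, or if no trajectory from $X_0$ is in $\F$ at a time $t\leq\Delta$. The vector field $f$ is \emph{$(\ell,\Delta)$-universal} if for every $\rho>0$ there is $\eta_0>0$ such that, for all $\eta\in(0,\eta_0]$ and all $\Delta$-admissible pairs, $\Sigma$ is $(\rho,\F)$-diagnosable with duration $\ell$ and delay $\Delta$.
\end{definition}

We set $q=p-2m$. When $q\geq1$ we also set
\begin{equation}\label{stars}
\ell^*=\Big\lfloor\frac{p}{p-2m}\Big\rfloor,\qquad \Delta^*=\Big\lfloor\frac{n}{p-2m}\Big\rfloor .
\end{equation}
Then $1\leq\ell^*\leq\Delta^*$, and $\ell^*=1$ exactly when $p\geq4m+1$. Condition \eqref{cond} holds if and only if $q\geq1$, $\ell\geq\ell^*$ and $\Delta\geq\Delta^*$.

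\section{Genericity of approximate diagnosability}\label{sec4}

In Subsection \ref{subA} we introduce chains and show that generic systems have no overdetermined ones. In Subsection \ref{subB} we deduce a recovery inequality and construct a diagnoser. Both subsections assume $q\geq1$. In Subsection \ref{subC} we construct ambiguities that survive perturbations when \eqref{cond} fails. Subsection \ref{subD} contains the main results and discusses accuracy and memory.

\subsection{Chains}\label{subA}

\begin{definition}\label{chain}
Let $f:\R^n\times\R^m\to\R^n$ be $C^1$. A \emph{chain} of length $r\geq1$ consists of \emph{nodes} $(x_i,x_i',v_i)\in(\R^n)^3$, $i\in[0;r]$, and \emph{links} $(u_i,u_i')\in(\R^m)^2$, $i\in[0;r-1]$, with the following properties.
\begin{itemize}
\item[(C1)] $f(x_i,u_i)=x_{i+1}$ and $f(x_i',u_i')=x_{i+1}'$.
\item[(C2)] Each node is of one of three kinds, and only nodes $0$ and $r$ may be null:
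\begin{itemize}
\item \emph{secant}: $x_i\neq x_i'$, $Cx_i=Cx_i'$ and $v_i=0$;
\item \emph{tangent}: $x_i=x_i'$, $Cv_i=0$ and $|v_i|=1$;
\item \emph{null}: $x_i=x_i'$ and $v_i=0$.
\end{itemize}
\item[(C3)] If $(x_i,u_i)=(x_i',u_i')$, there are $\alpha_i,\beta_i\in\R$ and $w_i\in\R^m$ with $(\alpha_iv_i,w_i)\neq0$ and
\[
\alpha_if_x(x_i,u_i)v_i+f_u(x_i,u_i)w_i=\beta_iv_{i+1}.
\]
\end{itemize}
A chain with $j\in\{0,1,2\}$ null nodes is \emph{overdetermined} if
\begin{equation}\label{over}
qr>2n-p-j(n-p).
\end{equation}
\end{definition}

For $j=0,1,2$ the right side of \eqref{over} equals $2n-p$, $n$ and $p$, respectively.

Let $\Lambda_d$ be the space of pairs $\lambda=(g,G)$ of polynomial maps $g:\R^n\to\R^n$ and $G:\R^n\to\R^{n\times m}$ of degree at most $d$. We write
\[
f^\lambda(x,u)=f(x,u)+g(x)+G(x)u .
\]

\begin{proposition}\label{nochain}
Let $q\geq1$, $N\geq1$ and $d\geq4N-1$, and let $f:\R^n\times\R^m\to\R^n$ be $C^2$. For almost every $\lambda\in\Lambda_d$, the map $f^\lambda$ has no overdetermined chain of length at most $N$.
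\end{proposition}

\begin{proof}
Suppose that $f^\lambda$ has such a chain. We extract from it a system with more equations than unknowns, to which Lemma \ref{sard} applies.

\smallskip\noindent\emph{Step 1: types of links.} Fix the data in (C3). Link $i$ has exactly one of the following types:
\begin{itemize}
\item type 1: $x_i\neq x_i'$;
\item type 2: $(x_i,u_i)=(x_i',u_i')$ and $\alpha_iv_i\neq0$; we rescale so that $\alpha_i=1$;
\item type 3a: $x_i=x_i'$ and $u_i\neq u_i'$;
\item type 3b: $(x_i,u_i)=(x_i',u_i')$ and $\alpha_iv_i=0$; here $w_i\neq0$, and we rescale so that $|w_i|=1$.
\end{itemize}
Type 3 means 3a or 3b. If node $0$ is null, link $0$ has type 3. Call link $t$ \emph{repeated} in the following cases:
\begin{itemize}
\item it has type 1, and both $x_t$ and $x_t'$ belong to $\{x_i,x_i':i<t\}$;
\item it has type 2, and $v_t$ is in the span of the $v_i$ such that $i<t$, link $i$ has type 2, and $x_i=x_t$;
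\item it has type 3, and some link $s<t$ of type 3 has $x_s=x_t$.
\end{itemize}
Link $0$ is never repeated.

\smallskip\noindent\emph{Step 2: choice of a segment.} We choose $s<t$ so that none of the links $s,\dots,t-1$ is repeated. We also describe node $t$ in terms of nodes $s,\dots,t-1$ and of a parameter in a manifold of dimension $\kappa$. Put $\gamma=1$ if link $s$ has type 3, and $\gamma=0$ otherwise. In every case we will have
\begin{equation}\label{kappa}
\kappa<q(t-s)+\gamma(n-p).
\end{equation}

If no link is repeated, take $s=0$ and $t=r$, and let the parameter be node $r$ itself. Then $\kappa$ is $2n-p$, $2n-p-1$ or $n$, according as that node is secant, tangent or null. Since $\gamma=1$ when node $0$ is null, \eqref{kappa} follows from \eqref{over}.

Otherwise let $t$ be the first repeated link, so that $0<t<r$.
\begin{itemize}
\item If it has type 1, take $s=0$. Both points of node $t$ are earlier points and $v_t=0$. Hence $\kappa=0$.
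\item If it has type 2, take $s=0$. Then $x_t=x_t'$ is an earlier point, and $v_t=\sum c_iv_i$, where the sum runs over at most $t$ earlier links of type 2 and $c\neq0$. In the equations below, $v_t$ occurs only in the product $\beta_{t-1}v_t$. We may therefore absorb $|c|$ into $\beta_{t-1}$ and take $|c|=1$. Hence $\kappa\leq t-1<qt$.
\item If it has type 3, let $s<t$ be a link of type 3 with $x_s=x_t$. Then $x_t=x_t'=x_s$, and the parameter is the unit vector $v_t\in\ker C$. Hence $\kappa=n-p-1$ and $\gamma=1$.
\end{itemize}
So \eqref{kappa} holds in these cases too.

\smallskip\noindent\emph{Step 3: unknowns and equations.} From now on only the links $i\in[s;t-1]$ are considered. Let $r_1,r_2,r_3$ be the numbers of those of types 1, 2, 3. Let $S$ be the set of distinct points among their $x_i,x_i'$, and let $\nu\leq2N$ be its cardinality. The unknowns are the following.
\begin{itemize}
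\item[(a)] The points of $S$, subject to $Cx_i=Cx_i'$ for each link of type 1. As no link is repeated, each constraint involves a point absent from the earlier constraints. So these unknowns range over a linear space of dimension $n\nu-pr_1$.
\item[(b)] The unit vector $v_i\in\ker C$ for each link of type 2 or 3, except for $i=s$ when $\gamma=1$. All the nodes concerned are tangent. The dimension is $(n-p-1)(r_2+r_3-\gamma)$.
\item[(c)] The pair $(u_i,u_i')$ for types 1 and 3a, and the triple $(u_i,w_i,\beta_i)$ for types 2 and 3b, with $|w_i|=1$ for type 3b. The dimension is $2m(t-s)+r_2$.
\item[(d)] The parameter of node $t$, of dimension $\kappa$.
\end{itemize}
Let $\Theta$ be the product of these manifolds. We impose the following equations in $\R^n$:
\begin{itemize}
\item[(E1)] for each $a\in S$, \emph{one} of the equations (C1) whose left side is evaluated at $a$;
\item[(E2)] for each link of type 2, $f^\lambda_x(x_i,u_i)v_i+f^\lambda_u(x_i,u_i)w_i=\beta_iv_{i+1}$;
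\item[(E3)] for each link of type 3a, $f^\lambda(x_i,u_i)-f^\lambda(x_i,u_i')=x_{i+1}-x_{i+1}'$, and for each link of type 3b, $f^\lambda_u(x_i,u_i)w_i=\beta_iv_{i+1}$.
\end{itemize}
All the terms are functions of the unknowns and of $\lambda$. In particular, if link $i$ has type 2 or 3b and $i+1<t$, then $x_{i+1}=x'_{i+1}$, so $v_{i+1}$ is listed in (b). Since $f$ is $C^2$, the equations have the form $\Phi(\theta,\lambda)=0$ for a $C^1$ map $\Phi$ with $c=n(\nu+r_2+r_3)$ components. Using $r_1+r_2+r_3=t-s$, then $r_3\geq\gamma$, and then \eqref{kappa}, we get
\[
\dim\Theta-c=\kappa-q(t-s)-r_3-\gamma(n-p-1)\leq\kappa-q(t-s)-\gamma(n-p)<0 .
\]

\smallskip\noindent\emph{Step 4: independence.} We show that $\partial_\lambda\Phi$ is onto at the point $\theta$ given by the chain. The map $\Phi$ is affine in $\lambda$. By Lemma \ref{interp}, the values and derivatives of an increment $(g,G)$ can be prescribed freely at the points of $S$. The increment of each equation depends on these data at one point only. So fix $a\in S$ and set $DG(a)=0$.

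At most one equation (E3) is evaluated at $a$, since no link is repeated. Its increment is $G(a)(u_i-u_i')$ or $G(a)w_i$, with a nonzero vector in either case, and we prescribe it by choosing $G(a)$. The increment of the equation (E1) at $a$ has the form $g(a)+G(a)u$, and we prescribe it by choosing $g(a)$. The equations (E2) at $a$ have increments $Dg(a)v_i+G(a)w_i$. The vectors $v_i$ involved are linearly independent, again since no link is repeated. We prescribe these increments by choosing $Dg(a)$.

Finally, $\Theta$ and $\Phi$ depend only on combinatorial data: the indices $s,t$, the kinds of nodes and types of links, the coincidences among the points, and the choices made in Steps 2 and 3. There are finitely many possibilities. Hence $\lambda$ lies in one of finitely many null sets given by Lemma \ref{sard}.
\end{proof}

\subsection{A recovery inequality and a diagnoser}\label{subB}

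For $\tau\in[1;\Delta^*+1]$ and trajectories $x,x'$ on $[0;\tau+\Delta^*]$, with arbitrary initial states in $X$, define
\begin{align*}
\sep_\tau(x,x')&=\min_{s\in[\tau;\tau+\ell^*-1]}\|x(s)-x'(s)\|,\\
\err_\tau(x,x')&=\max_{s\in[0;\tau+\Delta^*]}\|Cx(s)-Cx'(s)\|+\iota_\tau\|x(0)-x'(0)\|,
\end{align*}
where $\iota_\tau=1$ for $\tau\leq\Delta^*$ and $\iota_{\Delta^*+1}=0$. The value $\tau=\Delta^*+1$ corresponds to a full window of $2\Delta^*+2$ output samples. Smaller values correspond to the initial transient.

\begin{proposition}\label{lip}
Let $q\geq1$, and let $f:\R^n\times\R^m\to\R^n$ be a $C^1$ map with no overdetermined chain of length at most $2\Delta^*+1$. Then there are $L>0$ and a $C^1$ neighborhood of $f$ in which every vector field satisfies
\begin{equation}\label{rec}
\sep_\tau(x,x')\leq L\,\err_\tau(x,x')
\end{equation}
for all $\tau\in[1;\Delta^*+1]$ and all of its trajectories $x,x'$ on $[0;\tau+\Delta^*]$.
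\end{proposition}

\begin{proof}
Otherwise there are vector fields $f_k\to f$ in $C^1$, with trajectories $x_k,x_k'$ and inputs $u_k,u_k'$, such that $\sep_\tau(x_k,x_k')>k\,\err_\tau(x_k,x_k')$. We pass to subsequences freely, so $\tau$ may be taken independent of $k$. Put
\[
T=\tau+\Delta^*,\qquad d_k(s)=x_k(s)-x_k'(s),\qquad \epsilon_k=\sep_\tau(x_k,x_k')/k .
\]
Then $\err_\tau(x_k,x_k')<\epsilon_k$, and $\epsilon_k\to0$ because $X$ is bounded. We may assume that the states and inputs at each time $s$ converge, to $\bar x_s,\bar x_s',\bar u_s,\bar u_s'$, and that $|d_k(s)|/\epsilon_k$ converges in $[0,\infty]$. The limits satisfy (C1) and $C\bar x_s=C\bar x_s'$.

Call $s$ \emph{active} if $|d_k(s)|/\epsilon_k\to\infty$. We attach a node $(\bar x_s,\bar x'_s,v_s)$ to each time.
\begin{itemize}
\item If $s$ is not active, then $\bar x_s=\bar x_s'$. We set $v_s=0$ and get a null node.
\item If $s$ is active and $\bar x_s\neq\bar x_s'$, we set $v_s=0$ and get a secant node.
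\item If $s$ is active and $\bar x_s=\bar x_s'$, we set $v_s=\lim d_k(s)/|d_k(s)|$. Since $\|Cd_k(s)\|<\epsilon_k$, we have $Cv_s=0$ and get a tangent node.
\end{itemize}
All times in $[\tau;\tau+\ell^*-1]$ are active. Let $[a;b]\subseteq[0;T]$ be the maximal interval of active times containing them. We claim that the nodes at the times $[\max\{a-1,0\};\min\{b+1,T\}]$ form a chain. Only (C3) remains to be checked.

Let $s$ and $s+1$ be two of these times, and suppose that $(\bar x_s,\bar u_s)=(\bar x_s',\bar u_s')$. At least one of the two times is active. Hence $\sigma_k=|d_k(s)|+|u_k(s)-u_k'(s)|$ is positive for large $k$. Let $(z,w)\neq0$ be the limit of $(d_k(s),u_k(s)-u_k'(s))/\sigma_k$. Integrating $Df_k$ along segments of the convex set $X\times U$ gives
\[
z^+:=\lim d_k(s+1)/\sigma_k=f_x(\bar x_s,\bar u_s)z+f_u(\bar x_s,\bar u_s)w .
\]
If $s$ is active, $z$ is a multiple of $v_s$. If it is not, then $|d_k(s)|=o(|d_k(s+1)|)$, so $z=0$. Similarly, if $s+1$ is active, its node is tangent and $z^+$ is a multiple of $v_{s+1}$. If it is not, then $|d_k(s+1)|=o(|d_k(s)|)$, so $z^+=0$. This proves (C3).

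The chain has length $r\leq T\leq2\Delta^*+1$. If $\tau\leq\Delta^*$, then $\|d_k(0)\|<\epsilon_k$ and time $0$ is not active. Thus $a=0$ forces $\tau=\Delta^*+1$. By \eqref{stars}, $q(\ell^*+1)>p$ and $q(\Delta^*+1)>n$. There are four cases.
\begin{itemize}
\item If $a>0$ and $b<T$, then $j=2$ and $r=b-a+2\geq\ell^*+1$, so $qr>p$.
\item If $a>0$ and $b=T$, then $j=1$ and $r=T-a+1\geq\Delta^*+1$, so $qr>n$.
\item If $a=0$ and $b<T$, then $j=1$ and $r=b+1>\Delta^*+1$, so $qr>n$.
\item If $a=0$ and $b=T$, then $j=0$ and $r=2\Delta^*+1$, so $qr>2n-q>2n-p$.
\end{itemize}
In each case the chain is overdetermined, a contradiction.
\end{proof}

The next proposition turns such an inequality into a diagnoser.

\begin{proposition}\label{diagnoser}
Suppose that \eqref{cond} holds, and that $\err_\tau(x,x')\leq2\eta$ implies $\sep_\tau(x,x')\leq\rho$ for all $\tau,x,x'$. Then, for every $\Delta$-admissible pair $(X_0,\F)$, system $\Sigma$ is $(\rho,\F)$-diagnosable with duration $\ell$ and delay $\Delta$.
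\end{proposition}

\begin{proof}
For $t\geq1$ put $\tau=\min\{t,\Delta^*+1\}$ and $t_0=t-\tau$. Test number $t$ is performed at time $t+\Delta^*$. It succeeds if there is a trajectory $\hat x$ on $[0;\tau+\Delta^*]$ such that
\begin{itemize}
\item $[C\hat x(s)]_\eta=[y(t_0+s)]_\eta$ for all $s\in[0;\tau+\Delta^*]$;
\item $\hat x(s)\in\F$ for all $s\in[\tau;\tau+\ell^*-1]$;
\item $\hat x(0)\in X_0$ if $\tau\leq\Delta^*$.
\end{itemize}
Let $\D$ equal $1$ from the first success onwards, and $0$ before it. Then $\D_0=0$.

Let $x$ be a trajectory from $X_0$. If $x$ is in $\F$ throughout $[t;t+\ell-1]$ and $t+\Delta\leq t_f$, then $t\geq1$. Since $\ell\geq\ell^*$ and $\Delta\geq\Delta^*$, test $t$ succeeds with $\hat x=x(t_0+\cdot)$, no later than time $t+\Delta$. This gives (D1).

Suppose that the first success occurs at time $t'=t+\Delta^*$, with trajectory $\hat x$. If $\tau\leq\Delta^*$, then $t_0=0$ and $\hat x$ is a trajectory from $X_0$ that is in $\F$ at time $\tau\leq\Delta$. By admissibility $X_0$ is then a single point, so $\hat x(0)=x(0)$. In all cases, therefore, $\err_\tau(x(t_0+\cdot),\hat x)\leq2\eta$. By hypothesis $x(s)\in\B_\rho(\F)$ for some $s\in[t;t+\ell^*-1]\subseteq[t'-\Delta;t']$. This gives (D2).
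\end{proof}

\subsection{Robust ambiguities}\label{subC}

In this subsection $q$ may have any sign. We first solve a linear problem. For $h\geq1$ consider the recursions in $\R^n$
\begin{equation}\label{lin}
\xi_{i+1}=A_i\xi_i+B_iw_i,\qquad \xi'_{i+1}=A'_i\xi'_i+B'_iw'_i,\qquad i\in[0;h],
\end{equation}
whose free variables are $\xi_0=\xi_0'\in\R^n$ and $w_i,w_i'\in\R^m$.

\begin{lemma}\label{onto}
Let $qh\leq n$ and $\varepsilon>0$. There are matrices in \eqref{lin}, of norm at most $\varepsilon$, for which the map from the free variables to $(C(\xi_i-\xi_i'))_{i\in[1;h]}\in\R^{ph}$ is onto. If also $qh\leq2m$, they can be chosen so that this map, augmented with $\xi_{h+1}-\xi'_{h+1}$, is onto $\R^{ph+n}$.
\end{lemma}

\begin{proof}
Let $T_i$ be the space of pairs $(\xi_i,\xi_i')$ that can be generated with $C\xi_k=C\xi_k'$ for all $k\leq i$. Thus $T_0$ is the diagonal, of dimension $n$. On $T_i\times\R^{2m}$ define
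\[
P_i(\xi,\xi',w,w')=(A_i\xi+B_iw,\;A_i'\xi'+B_i'w'),
\]
and let $Q_i$ be the difference of the two components of $P_i$. Then $T_{i+1}=P_i(\ker CQ_i)$. By choosing the four matrices we can make $Q_i$ any linear map from $T_i\times\R^{2m}$ to $\R^n$.

It suffices to make $CQ_i$ onto for $i<h$ and, for the second claim, to make $Q_h$ onto. Indeed, each block of the image can then be prescribed while the earlier blocks are zero. Multiplying the four matrices of a step by a common positive factor changes neither these ranks nor the spaces $T_i$, so we may ignore the norm bound. We choose the matrices by induction on $i$.

If $q\leq0$, we maintain $\dim T_i+2m\geq n$. This lets us choose $Q_i$ onto. The differences of the pairs in $T_{i+1}$ then fill $\ker C$, so $\dim T_{i+1}\geq n-p\geq n-2m$. Both claims follow.

If $q\geq1$, we maintain $\dim T_i=n-iq$. For $i<h$ we have $\dim T_i+2m\geq q+2m=p$, so some choice makes $CQ_i$ onto. Some choice also makes $P_i$ injective: take $A_i=A_i'=I$ and $C\,[\,B_i\ \ {-B_i'}\,]$ injective, and use $C\xi=C\xi'$ on $T_i$. Each property is implied by the nonvanishing of a nonzero polynomial in the matrix entries, so some choice has both. For that choice, $\dim T_{i+1}=\dim T_i+2m-p$. Finally, if $qh\leq2m$, then $\dim T_h+2m\geq n$ and we can choose $Q_h$ onto.
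\end{proof}

\begin{proposition}\label{bad}
Suppose that \eqref{cond} fails, and let $X_0=\{x_0\}$ with $x_0\in X$. There is an open dense set $\mathcal{O}\subseteq\Sys$ with the following properties.
\begin{itemize}
\item[i)] For every vector field in $\mathcal{O}$ there are $\rho>0$ and a finite union of closed balls $\F\not\ni x_0$ such that $\Sigma$ is not $(\rho,\F)$-diagnosable with duration $\ell$ and delay $\Delta$. This holds for every $\eta$, and even if the diagnoser reads the exact outputs.
\item[ii)] If $q\ell\leq2m$, the same $\mathcal{O}$, $\rho$ and $\F$ serve for all delays.
\item[iii)] The set $\mathcal{O}$ contains the restriction of a $C^\infty$ map $\tilde f$ on $\R^n\times\R^m$ with $\tilde f(0,0)=0$ and, for some constant $K$,
\[
\|\tilde f(x,u)-\tilde f(x',u')\|\leq\tfrac12\|x-x'\|+K\|u-u'\| .
\]
\end{itemize}
\end{proposition}

\begin{proof}
There are two cases. In \emph{Case I}, $q\ell\leq2m$, and we put $h=\ell$. In \emph{Case II}, $q\ell>2m$ and $q(\Delta+1)\leq n$, and we put $h=\Delta+1$. In both cases $qh\leq n$, since $2m<n$ whenever $q\geq1$. Let $M=\max\{h,\ell\}$.

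Given $f\in\Sys$, we construct $\tilde f$ arbitrarily close to $f$, and an open neighborhood of $\tilde f$ on which i) and ii) hold. The set $\mathcal{O}$ is the union of these neighborhoods.

\smallskip\noindent\emph{Step 1: two nominal paths.} Fix $\bar u\in\operatorname{int}U$ with $\bar u\neq0$, and a small $\delta>0$. Let $z_0=x_0$ and $z_{s+1}=f(z_s,\bar u)$. By compactness there are indices $n+M+1\leq J\leq N$ with $\|z_{N+1}-z_J\|\leq\delta$. The \emph{safe path} has the edges $z_s\to z_{s+1}$ for $s<N$, and the edge $z_N\to z_J$. It ends in a cycle and can be followed forever.

Choose $\delta'\in(0,\delta)$ so that none of the points
\[
\tilde z_s=z_s+\delta'e_n,\qquad s\in[n+1;n+M],
\]
belongs to $Z=\{z_0,\dots,z_N\}$. Only finitely many values of $\delta'$ are excluded. For small $\delta$ these points lie in $\operatorname{int}X$, and $C\tilde z_s=Cz_s$ because $p<n$. The \emph{faulty path} shares the first $n$ edges of the safe path and continues along the new edges
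\[
z_n\to\tilde z_{n+1}\to\dots\to\tilde z_{n+M}\to z_{n+M+1}.
\]
Edges are distinguished by their position, even if their endpoints coincide. Give each edge $\omega:a_\omega\to b_\omega$ its own input $u_\omega\in\operatorname{int}U$. These inputs are taken pairwise distinct and within $\delta$ of $\bar u$.

Fix a smooth $\psi:\R^n\to[0,1]$ that equals $1$ for $\|z\|\leq1/2$ and $0$ for $\|z\|\geq1$, and put $\chi(z)=\psi(z/\delta)z$. The map $\chi$ has a Lipschitz constant $c_\chi\geq1$ independent of $\delta$. Let $\varepsilon=1/(2c_\chi)$. Give each edge matrices $(A_\omega,B_\omega)$ of norm at most $\varepsilon$, as follows.
\begin{itemize}
\item On the first $n$ edges, $A_\omega e_i=\varepsilon e_{i+1}$ for $i<n$, $A_\omega e_n=0$, and $B_\omega w=\varepsilon w_1e_1$, where $w_1$ is the first entry of $w$. This pair is controllable in $n$ steps.
\item The faulty and safe edges that start at time $n+i$, $i\in[0;h]$, carry the matrices $(A_i,B_i)$ and $(A_i',B_i')$ of Lemma \ref{onto}. In Case I we use the second claim of the lemma.
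\item All other edges carry zero matrices.
\end{itemize}

\smallskip\noindent\emph{Step 2: the modified vector field.} Choose smooth functions $\varphi_\omega:\R^m\to[0,1]$ with pairwise disjoint supports, equal to $1$ near $u_\omega$ and supported within $\delta$ of $u_\omega$. Define
\begin{align*}
f_\omega(x,u)&=f\big(x-\chi(x-a_\omega),u_\omega\big)-f(a_\omega,u_\omega)+b_\omega+A_\omega\chi(x-a_\omega)+B_\omega(u-u_\omega),\\
\tilde f(x,u)&=f(x,u)+\sum_\omega\varphi_\omega(u)\big(f_\omega(x,u)-f(x,u)\big).
\end{align*}
The point $x-\chi(x-a_\omega)$ lies on the segment from $x$ to $a_\omega$, hence in $X$. Let $\mu$ be a modulus of continuity of $f$. We have $\|b_\omega-f(a_\omega,u_\omega)\|\leq\delta+\mu(\delta)$ and $\|\chi\|\leq\delta$. Therefore $\|\tilde f-f\|\leq3\delta+2\mu(\delta)$ on $X\times U$. For small $\delta$, the vector field $\tilde f$ belongs to $\Sys$ and is as close to $f$ as desired. For $\|x-a_\omega\|\leq\delta/2$ and $u$ near $u_\omega$,
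\begin{equation}\label{affine}
\tilde f(x,u)=b_\omega+A_\omega(x-a_\omega)+B_\omega(u-u_\omega).
\end{equation}
Choose $\rho\in(0,\delta/2]$ so that every $\tilde z_s$ is at distance at least $4\rho$ from $Z$, and let $\F=\B_\rho(\{\tilde z_{n+1},\dots,\tilde z_{n+M}\})$. Then $x_0\notin\F$, and $\B_\rho(Z)$ is disjoint from $\B_\rho(\F)$.

\smallskip\noindent\emph{Step 3: persistence.} Let $\mathbf w$ collect small perturbations of the inputs $u_\omega$ on the edges that start at times $0,\dots,n+M$. For $\hat f\in\Sys$, let $x$ and $x'$ be the trajectories of $\hat f$ from $x_0$ under the perturbed inputs of the faulty and the safe path, respectively. They coincide up to time $n$. Let $\Psi_{\hat f}(\mathbf w)$ consist of the vectors $C(x(s)-x'(s))$ for $s\in[n+1;n+h]$ and, in Case I, also of $x(n+h+1)-x'(n+h+1)$.

By \eqref{affine}, $\Psi_{\tilde f}$ agrees near $0$ with a linear map. This map is onto: the first $n$ inputs produce any perturbation $\xi_0$ of the state at time $n$, and Lemma \ref{onto} then applies. Let $R$ be a linear right inverse. Choose $r_0>0$ so small that, for $\|\zeta\|\leq r_0$ and $\mathbf w=R\zeta$, the inputs lie in $U$, we have $\Psi_{\tilde f}(R\zeta)=\zeta$, and both trajectories of $\tilde f$ stay within $\rho/2$ of their paths up to time $n+M+1$.

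By uniform continuity, $\tilde f$ has an open neighborhood in $\Sys$, of radius at most $\rho$, on which these trajectories change by at most $\min\{\rho,r_0\}/2$, uniformly in $\zeta$. For $\hat f$ in this neighborhood, the continuous map $\zeta\mapsto\zeta-\Psi_{\hat f}(R\zeta)$ sends the ball $\|\zeta\|\leq r_0$ into itself. Brouwer's theorem gives $\zeta$ with $\Psi_{\hat f}(R\zeta)=0$.

The corresponding trajectory $x$ is in $\F$ at all times in $[n+1;n+\ell]$. Extend $x'$ beyond time $n+M+1$ with the unperturbed inputs of the safe path. The remaining edges carry zero matrices. So \eqref{affine} and $\|\hat f-\tilde f\|\leq\rho$ show by induction that $x'$ stays within $\rho$ of the safe path forever. Hence $x'$ never visits $\B_\rho(\F)$.

In Case I the two trajectories meet at time $n+h+1$, and we extend $x$ by $x'$. Their exact outputs then agree at all times. In Case II their exact outputs agree up to time $n+h=n+1+\Delta$. In either case, (D1) applied to $x$ forces an alarm by time $n+1+\Delta$. The same alarm is raised along $x'$, which violates (D2). This proves i). The construction in Case I does not involve $\Delta$, which proves ii).

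For iii), apply the construction to $f=0$ with $2\delta<\|\bar u\|$. Then
\[
\tilde f(x,u)=\sum_\omega\varphi_\omega(u)\big(b_\omega+A_\omega\chi(x-a_\omega)+B_\omega(u-u_\omega)\big)
\]
is smooth on $\R^n\times\R^m$, has bounded first derivatives, and vanishes for $u=0$. Its Lipschitz constant in $x$ is at most $\varepsilon c_\chi=1/2$.
\end{proof}

\subsection{Main results}\label{subD}

We begin with smooth systems.

\begin{theorem}\label{smooth}
Let $p>2m$, let $\ell^*$ and $\Delta^*$ be given by \eqref{stars}, and let $d\geq8\Delta^*+3$. Let $f:\R^n\times\R^m\to\R^n$ be any $C^2$ map. For almost every $\lambda\in\Lambda_d$ there are $L>0$ and a $C^1$ neighborhood of $f^\lambda$ in which every vector field has the following properties.
\begin{itemize}
\item[i)] Any two trajectories on $[0;t+\Delta^*]$ with $t>\Delta^*$, whatever their initial states and inputs, satisfy
\[
\min_{s\in[t;t+\ell^*-1]}\|x(s)-x'(s)\|\ \leq\ L\max_{s\in[t-\Delta^*-1;t+\Delta^*]}\|y(s)-y'(s)\| .
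\]
For $p\geq4m+1$ the left side is $\|x(t)-x'(t)\|$.
\item[ii)] For all $\eta>0$, $\ell\geq\ell^*$, $\Delta\geq\Delta^*$ and all $\Delta$-admissible pairs $(X_0,\F)$, the system is $(2L\eta,\F)$-diagnosable with duration $\ell$ and delay $\Delta$.
\end{itemize}
In particular, i) and ii) hold, with $L$ depending on the vector field, on an open and dense set of $C^1$ vector fields.
\end{theorem}

\begin{proof}
Proposition \ref{nochain} with $N=2\Delta^*+1$ and Proposition \ref{lip} give \eqref{rec} on a $C^1$ neighborhood of $f^\lambda$, for almost every $\lambda$. Statement i) is the case $\tau=\Delta^*+1$ of \eqref{rec}, after a shift of time. Statement ii) follows from \eqref{rec} and Proposition \ref{diagnoser}. The last claim holds because $C^2$ maps are dense in the $C^1$ topology and $\lambda$ can be taken arbitrarily small.
\end{proof}

We can now prove the dichotomy.

\begin{theorem}\label{main}
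Let $\ell\geq1$ and $\Delta\geq0$.
\begin{itemize}
\item[i)] If $(p-2m)\ell>2m$ and $(p-2m)(\Delta+1)>n$, the $(\ell,\Delta)$-universal vector fields are residual in $\Sys$.
\item[ii)] Otherwise they are nowhere dense in $\Sys$.
\end{itemize}
In particular, fix a known initial state. If $p\geq4m+1$, a generic $f\in\Sys$ is $(\rho,\F)$-diagnosable in the sense of \cite{DPD}, with delay $\Delta^*$, for every $\rho>0$, every $\F$ not containing that state, and all small $\eta$. If $p\leq4m$, then for every $f$ in an open dense subset of $\Sys$ there are $\rho>0$ and such an $\F$ for which $(\rho,\F)$-diagnosability fails for all $\eta$ and all delays.
\end{theorem}

\begin{proof}
(Proof of i).) For $k\geq1$, let $\mathcal{O}_k$ be the set of $f\in\Sys$ for which there are no $\tau,x,x'$ with $\err_\tau(x,x')=0$ and $\sep_\tau(x,x')\geq1/k$. The complement of $\mathcal{O}_k$ is closed. Indeed, $\tau$ takes finitely many values, the states and inputs range over compact sets, and limits of trajectories of uniformly convergent vector fields are trajectories of the limit.

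The set $\mathcal{O}_k$ contains every vector field in $\Sys$ that satisfies \eqref{rec}. Such vector fields are dense, by polynomial approximation and Propositions \ref{nochain} and \ref{lip}. Hence $\bigcap_k\mathcal{O}_k$ is residual.

Let $f$ be in this intersection, let $\rho>0$, and take $k$ with $1/k\leq\rho$. For each $\tau$, the continuous function $\err_\tau$ is positive on the compact set of pairs of trajectories with $\sep_\tau\geq1/k$. So there is $\eta_0>0$ such that $\err_\tau\leq2\eta_0$ implies $\sep_\tau<\rho$ for all $\tau$. By Proposition \ref{diagnoser}, $f$ is $(\ell,\Delta)$-universal.

(Proof of ii).) The pairs $(\{x_0\},\F)$ in Proposition \ref{bad} are $\Delta$-admissible. Hence no vector field in the open dense set $\mathcal{O}$ is $(\ell,\Delta)$-universal.

The final statements are the case $\ell=1$ of i) and of Proposition \ref{bad}.
\end{proof}

For example, consider one unknown input and a generic system with $n>5$. Two sensors do not suffice for any duration. Three sensors handle all faults lasting three steps, with delay $n$. Four handle all faults lasting two steps, with delay $\lfloor n/2\rfloor$. Five handle all faults, with delay $\lfloor n/3\rfloor$. None of these durations and delays can be reduced.

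\begin{remark}
Neither smoothness nor stability lowers the threshold. The map in Proposition \ref{bad} iii) satisfies the incremental stability assumption of \cite{DPD}, with Lyapunov function $\|x-x'\|$. No vector field in a uniform neighborhood of it is $(\ell,\Delta)$-universal. So when \eqref{cond} fails, universality is not dense among smooth incrementally stable systems in any $C^k$ topology. Particular systems may of course need fewer sensors.
\end{remark}

\begin{remark}
The perturbations in Theorem \ref{smooth} are polynomial and affine in the input. Its conclusions are therefore also generic among control-affine systems. Since a finite union of null sets is null, they hold for almost every $\lambda$ simultaneously for all choices of the $p$ measured state variables.
\end{remark}

For the notion of \cite{DPD}, the linear dependence of the accuracy on $\eta$ cannot be improved at any fixed delay.

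\begin{proposition}\label{acc}
Let $f\in\Sys$ be $C^1$, let $X_0=\{x_0\}$, and suppose that $f(x_0,\cdot)$ is not constant on $U$. For every $\Delta$ there is $c>0$ with the following property. For all small $\eta$, there is a one-point set $\F\not\ni x_0$ such that $\Sigma$ is not $(c\eta,\F)$-diagnosable with duration $1$ and delay $\Delta$.
\end{proposition}

\begin{proof}
The Jacobian $f_u(x_0,\cdot)$ is nonzero at some interior point of $U$. So there are a segment $\sigma\mapsto u_\sigma\in U$, $\sigma\in[0,1]$, and $c_0>0$ with $\|f(x_0,u_\sigma)-f(x_0,u_{\sigma'})\|\geq c_0|\sigma-\sigma'|$. Let $x_\sigma$ be the trajectory from $x_0$ on $[0;\Delta+1]$ with constant input $u_\sigma$. It is Lipschitz in $\sigma$, with some constant $K>0$.

Let $\eta\leq K$. As $\sigma$ ranges over $[0,\eta/K]$, each output component at each time takes at most two quantized values. Hence there are at most $W=2^{p(\Delta+1)}$ quantized output sequences. Put $J=(\Delta+3)W$ and $c=c_0/(3KJ)$. Among the $J$ values $\sigma=i\eta/(KJ)$, $i\in[1;J]$, some $\Delta+3$ give the same sequence. Their states $x_\sigma(1)$ are pairwise at least $3c\eta$ apart.

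Fix one of these values, $\sigma'$. Each of the $\Delta+2$ states of $x_{\sigma'}$ is within $c\eta$ of at most one of the $\Delta+3$ points $x_\sigma(1)$. So for one of them, $x_{\sigma'}$ avoids $\B_{c\eta}(\F)$, where $\F=\{x_\sigma(1)\}$. In particular $x_0\notin\F$. Now (D1) for $x_\sigma$ contradicts (D2) for $x_{\sigma'}$.
\end{proof}

We end with the cost of the diagnoser of Proposition \ref{diagnoser}. Between tests it stores the last $2\Delta^*+2$ quantized outputs, a bounded counter and the alarm bit. If $p\geq4m+1$, then $q>p/2$, so it stores $p(2\Delta^*+2)<6n$ scalar readings. For states in a fixed range this is $O(n\log(1/\eta))$ bits as $\eta\to0$. By comparison, a grid of step $\eta$ on $X$, as used in \cite{DPD}, has on the order of $\eta^{-n}$ states. Each test is then a feasibility problem in at most $n+m(2\Delta^*+1)<2n+m$ real variables. This problem is nonconvex in general, and we make no claim on the time needed to solve it.

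\section{Conclusions}\label{sec5}

We determined for which numbers of sensors, fault durations and delays approximate diagnosability is generic, for discrete-time systems on a compact convex region with a known initial state or a fault-free transient. Arbitrary faults require $4m+1$ sensors, sufficiently long faults require $2m+1$, and the optimal delay is $\lfloor n/(p-2m)\rfloor$. Under the same conditions, generic $C^1$ systems admit a sliding-window diagnoser whose accuracy is linear in the quantization step. Two questions remain open here. The constant $L$ comes from a compactness argument, and we have no bound on it. Also, our perturbations may couple all state variables, so the thresholds for systems with a prescribed interconnection structure may be different.

\end{document}
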